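# Self-Supervised Learning Remains Stepwise When the Kernel Evolves

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that joint embedding methods acquire their dimensions one at a time in networks that learn features. The network is any smooth backbone followed by a small linear readout. All layers are trained by minibatch SGD on a rotation-invariant loss, such as SimCLR or Barlow Twins with $\lambda=1$. As long as the parameters stay bounded and the last-layer kernel keeps full rank, each log singular value of the readout equals, to leading order, the time integral of one eigenvalue of the evolving contrastive kernel. Spectral gaps at initialization therefore separate all later steps, however much the kernel changes. This establishes for SGD a precise form of a conjecture of Simon et al. (2023), with no assumption on the saddles visited. For Barlow Twins we also obtain the full staircase, the step times and the final network. Two counterexamples show that both minibatch noise and rotation invariance are needed.

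## 1 Introduction

Joint embedding methods for self-supervised learning (SSL) train a network to give similar embeddings to two augmented views of an input. Simon et al. (2023) found that, from small initialization, these embeddings gain rank in well-separated steps. They derived this behavior for a model with a fixed kernel, where each step learns one eigenmode.

Their experiments went much further than this theory. The steps appeared in ResNets whose kernels change greatly, for several losses, and in hidden layers. They conjectured that a linear readout, a suitable loss and mild conditions on the time-varying neural tangent kernel (NTK) are enough for stepwise learning, apart from edge cases such as ties.

The difficulty is that every step changes the kernel. Its eigenvectors rotate and its eigenvalues cross, so a lagging direction might catch up with a leading one. Under gradient flow this does happen in some networks. We show that resampling the augmentations prevents it.

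Our contributions are the following.

- We prove a growth law for every embedding dimension, for any smooth architecture and a broad class of losses (Theorem 2). It implies that dimensions appear one at a time (Corollary 3).
- We solve Barlow Twins with feature learning (Theorem 4). All layers are frozen between steps, and each step starts along a top principal component of the current, deflated kernel.
- We show that the separation of steps can fail under gradient flow, and that it fails for Barlow Twins with $\lambda\ne1$ once feature learning rotates the top eigenvector (Propositions 5 and 6).

### 1.1 Motivation

SSL is used for the hidden representations it produces, and in the kernel limit these do not move. A theory of SSL should therefore let the kernel change. It should also avoid assumptions about the saddle points met in training. In an overparameterized network those points are not isolated, and their properties can hardly be checked. We replace such assumptions with a rank condition on the last-layer features.

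## 2 Related works

**Dynamics of SSL.** Ziyin et al. (2023a) studied SSL losses near the origin, and Simon et al. (2023) solved the linear and kernel dynamics. Fleissner et al. (2025) proved that the NTK of a wide two-layer network stays constant under Barlow Twins, for suitable initializations. Results with feature learning, such as Wen and Li (2021), concern specific shallow networks and data models.

**Saddle-to-saddle learning.** Li et al. (2021) related matrix factorization to a greedy low-rank algorithm, with an alignment hypothesis in the later phases. Our greedy chains are a nonlinear version of their construction. Full trajectories are known for several linear models (Jin et al., 2023; Pesme and Flammarion, 2023).

The closest nonlinear theorem is that of Boix-Adserà et al. (2023), for diagonal weights. They also track weights on a logarithmic scale. They assume that there are no ties, that each stage ends at a strict local minimum on its support, and that transitions are robust. Kunin et al. (2025) and Zhang et al. (2025) give broad frameworks whose general dynamical claims are conjectural or heuristic.

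**Noise near saddles.** Ziyin et al. (2023b) described SGD near symmetry-induced saddles by random matrix products. Corlouer et al. (2026) studied a diffusion model of SGD in aligned linear networks. It is classical that stochastic approximation avoids equilibria at which noise excites an unstable direction (Pemantle, 1990; Brandière and Duflo, 1996; Benaïm and Hirsch, 1999). We prove the version we need by adapting the coupling of Jin et al. (2017). Here the noise does not excite the new embedding directions at the saddle itself. Our main idea is to apply the principle to an auxiliary subspace, and to show that the structure of SSL losses always excites that subspace.

## 3 Preliminaries

**Model.** A positive pair $(x,x')\sim\mu$ consists of two conditionally i.i.d. augmentations of a random input. Views lie in a compact set. The embedding is
$$f(x)=Wh_\theta(x),\qquad W\in\mathbb R^{d\times m},\quad d\le m .$$
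The backbone $h_\theta$ is any map that is $C^3$ in $\theta\in\mathbb R^p$, with it and these derivatives continuous in $(\theta,x)$. This includes networks of any depth built from smooth activations, convolutions, attention and regularized layer normalization. We write $z=(W,\theta)$.

**Loss.** A batch $\xi$ contains $B\ge2$ independent pairs. Let $H\in\mathbb R^{m\times 2B}$ hold their features. The batch loss depends only on the Gram matrix of the embeddings:
$$\ell(z,\xi)=\Phi(H^\top W^\top WH),\qquad L(z)=\mathbb E\,\ell(z,\xi).$$
Here $\Phi$ is $C^3$ near the positive semidefinite cone.

The loss must notice which views are paired. To state this, take a finite set $S$ of views and a map $f:S\to\mathbb R^d$, and put $k(x,x')=f(x)^\top f(x')$. Call a symmetric kernel $\kappa$ on $S$ *invisible* if, for every batch drawn from $S\times S$, the derivative of $\Phi$ at $k$ in the direction $\kappa$ is zero.

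**Definition (Pair-sensitive loss).** $\Phi$ is *pair-sensitive* if, for all $S$ and $f$, every invisible $\kappa$ has rank at most one as a bilinear form on
$$\mathcal N_f=\Big\{a\in\mathbb R^S:\ \sum_x a_x=0,\ \ \sum_x a_xf(x)=0\Big\}.$$

**Proposition 1.** *The following losses are pair-sensitive.*

*(a) Barlow Twins with $\lambda=1$. With $C_i$ the symmetric part of $f(x_i)f(x_i')^\top$, this is $\|B^{-1}\sum_iC_i-I\|_F^2$, or its unbiased form*
$$\frac1{B(B-1)}\sum_{i\ne l}\langle C_i-I,\;C_l-I\rangle. \tag{1}$$

*(b) Any $\Phi=-c\sum_ik(x_i,x_i')+\Psi$, where $c\neq0$ and $\Psi$ is unchanged by exchanging $x_1'$ and $x_2'$.*

*(c) SimCLR at any temperature, with embeddings normalized as $f/\sqrt{|f|^2+\epsilon_0}$ for a fixed $\epsilon_0>0$.*

The proof is in Appendix A. Class (b) contains InfoNCE with inner-product similarities. It also contains VICReg with its variance and covariance terms replaced by $\|\mathrm{Cov}-I\|_F^2$.

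**Kernel condition.** Call $\theta$ *spanning* if there is a finite set $S$ with $S\times S\subset\operatorname{supp}\mu$ such that $h_\theta(S)$ affinely spans $\mathbb R^m$. It suffices that the readout part of the NTK, $h_\theta(x)^\top h_\theta(x')$, have rank $m$ after centering over the augmentations of one input.

**Training.** We run $z_{n+1}=z_n-\eta\nabla\ell(z_n,\xi_n)$ with independent batches. We start from a fixed $\theta_0$ and $W_0=\alpha\tilde W$, where $\tilde W$ is any fixed matrix of rank $d$. Put $z(t)=z_{\lfloor t/\eta\rfloor}$ and $\Lambda=\log(1/\alpha)$. We let $\alpha\to0$ with
$$\eta\to0,\qquad \log(1/\eta)=o(\Lambda^{1/4}). \tag{2}$$
Any $\eta=\Lambda^{-k}$ with $k>0$ qualifies. "With high probability" means with probability tending to one.

Fix a horizon $T=T_0\Lambda$, with $T_0$ any positive constant. Fix also any compact neighborhood $\mathcal K$ of $(0,\theta_0)$ on which $\theta$ is spanning, and let $\zeta$ be the exit time from $\mathcal K$. Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $W$, and set $\sigma_{d+1}=0$. On $\mathcal K$, the eigenvalues of the embedding covariance are within constant factors of the $\sigma_j^2$.

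## 4 Solving the dynamics of the nonlinear model

### 4.1 The growth matrix $A$

Rotation invariance makes the readout update multiplicative:
$$W_{n+1}=W_n\big(I+\eta A(z_n,\xi_n)\big),\qquad A=-2H\,\nabla\Phi\,H^\top .$$
Let $\bar A(z)=\mathbb EA(z,\xi)$. This symmetric matrix is the current contrastive kernel, written in feature space. For Barlow Twins at $W=0$ it is four times the feature cross-correlation matrix.

**Definition (Growth rates).** Fix a threshold $\rho>0$. Let $r$ be the number of singular values of $W$ above $\rho$, and let $R$ be the span of their right singular vectors. For $j\le r$ set $\gamma_j(z)=0$. For $j>r$ let $\gamma_j(z)$ be the $(j-r)$-th largest eigenvalue of the compression of $\bar A(z)$ to $R^\perp$.

### 4.2 The growth law

**Theorem 2 (Growth law).** *Let $\Phi$ be pair-sensitive. For every $\epsilon>0$ there is $\rho_0>0$ such that, for each fixed $\rho\le\rho_0$, with high probability*
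$$\Big|\log\sigma_j(t)-\log\alpha-\int_0^t\gamma_j(z(s))\,ds\Big|\le\epsilon\Lambda\qquad\text{for all }j\le d,\ t\le T\wedge\zeta .$$

The proof is in Appendix B. The content of the theorem is the sorting. At almost all times the largest unlearned direction grows at the largest available rate, the next at the second rate, and so on.

The reason is as follows. A change of parameters perturbs the Gram matrix by $\dot f(x)^\top f(x')+f(x)^\top\dot f(x')$, so each term contains the learned embedding as a factor. The noise that couples two unlearned directions $u,v$ involves $(u^\top h(x))(v^\top h(x'))$, which has no such factor. The response of the backbone to a batch therefore cannot cancel this noise, whatever the architecture.

### 4.3 One dimension at a time

Let $\tau_j$ be the first time at which $\sigma_j>\rho$. Suppose that the top $d$ eigenvalues $\gamma_1^0>\dots>\gamma_d^0$ of $\bar A(0,\theta_0)$ are distinct and that $\gamma_1^0>0$. Put
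$$\Delta_j=(\gamma^0_j-\gamma^0_{j+1})/\gamma^0_1,\qquad \gamma_{\max}=\max_{\mathcal K}\|\bar A\| .$$

**Corollary 3 (Stepwise learning).** *Let $\Phi$ be pair-sensitive and $0<\epsilon<\min_j\Delta_j$. For all small fixed $\rho$, the following holds with high probability for each $j<d$ with $\tau_j\le T\wedge\zeta$:*
$$\sigma_{j+1}(\tau_j)\le\alpha^{\Delta_j-\epsilon},\qquad \tau_{j+1}\ge\min\Big\{\tau_j+\frac{\Delta_j-\epsilon}{\gamma_{\max}}\Lambda,\ T,\ \zeta\Big\}.$$

*Proof.* Apply Theorem 2 with error $\epsilon'$. Let $\tau'\le\tau_1$ be the first time at which $\sigma_1>1/\Lambda$. Since $\nabla_\theta\ell=O(\sigma_1^2)$, we have $\theta-\theta_0=O(T/\Lambda^2)=o(1)$ before $\tau'$. Hence $\gamma_i=\gamma_i^0+o(1)$ there, and the law for $\sigma_1$ gives $\gamma_1^0\tau'\ge(1-\epsilon'-o(1))\Lambda$.

Before $\tau_j$ we have $r<j$, so $\gamma_j\ge\gamma_{j+1}$. Therefore
$$\log\frac{\sigma_j(\tau_j)}{\sigma_{j+1}(\tau_j)}\ge\int_0^{\tau'}(\gamma_j-\gamma_{j+1})\,ds-2\epsilon'\Lambda\ge(\Delta_j-O(\epsilon'))\Lambda .$$
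Now $\sigma_j$ is bounded and $\gamma_{j+1}\le\gamma_{\max}$. Both claims follow for small $\epsilon'$. ∎

Only the initial kernel needs spectral gaps. Later kernels may have repeated eigenvalues, and the saddles may be arbitrarily degenerate.

## 5 Barlow Twins with an evolving kernel

### 5.1 Solution

For the loss (1), define
$$\Gamma(\theta)=\mathbb E\,h_\theta(x)h_\theta(x')^\top,\qquad C=W\Gamma W^\top,\qquad \Gamma^\perp(z)=\Gamma-\Gamma W^\top W\Gamma .$$
Then $L=\|C-I\|_F^2$ and $\bar A=4\Gamma^\perp$. We write $\lambda_i(\cdot)$ for the $i$-th largest eigenvalue.

Suppose $\Gamma\succeq\nu I$ with $\nu>0$. At a critical point $(I-C)W=0$, so $C$ is the orthogonal projector onto the column space of $W$. If $W$ has rank $r$, then $L=d-r$. Moreover $\Gamma^\perp=\Gamma^{1/2}(I-\Pi)\Gamma^{1/2}$, where $\Pi=\Gamma^{1/2}W^\top W\Gamma^{1/2}$ is a projector of rank $r$. So $\Gamma^\perp$ vanishes on the row space of $W$, and its other $m-r$ eigenvalues are at least $\nu$. It is the cross-correlation of the features after the learned embedding has been regressed out.

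**Definition (Greedy chain).** A greedy chain is a sequence of critical points $z^{(0)}=(0,\theta_0),z^{(1)},\dots,z^{(d)}$ in $\mathcal K$, with readouts of rank $0,1,\dots,d$. Each $z^{(r)}$ is joined to $z^{(r+1)}$ by a gradient flow orbit $Z(s)$, $s\in\mathbb R$, whose readout has rank $r+1$ and which leaves at the fastest rate:
$$|Z(s)-z^{(r)}|=O(e^{as})\ \text{ as }s\to-\infty,\qquad\text{for every }a<4\lambda_1\big(\Gamma^\perp(z^{(r)})\big).$$

Informally, one adds an infinitesimal row along a top eigenvector of $\Gamma^\perp$, trains all layers to convergence, and repeats.

**Theorem 4 (The staircase).** *Use the loss (1). Suppose that $\Gamma\succeq\nu I$ on $\mathcal K$, that the top $d$ eigenvalues of $\Gamma(\theta_0)$ are distinct, that $T_0\ge1/\nu$, and that $\eta=o(\Lambda^{-4})$ in addition to (2). There are $c>0$ and $\epsilon_\alpha\to0$ for which the following holds with high probability. Either $\zeta\le T$, or there are a greedy chain and times $0=t_0<t_1<\dots<t_{d+1}=T$, spaced at least $c\Lambda$ apart, such that*
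$$|z(t)-z^{(r)}|\le\epsilon_\alpha\qquad\text{for }t_r\le t\le t_{r+1}-\epsilon_\alpha\Lambda,\quad 0\le r\le d, \tag{3}$$
$$\Big|\sum_{r<j}4\lambda_{j-r}\big(\Gamma^\perp(z^{(r)})\big)\,(t_{r+1}-t_r)-\Lambda\Big|\le\epsilon_\alpha\Lambda,\qquad 1\le j\le d. \tag{4}$$
*Furthermore:*

*(a) If $\mathcal K$ contains the ball of radius $3d/\sqrt\nu$ about $(0,\theta_0)$, then $\zeta>T$ with high probability.*

*(b) If $\lambda_1(\Gamma^\perp(z^{(r)}))$ is simple for all $r<d$ along one greedy chain, then every greedy chain has the same values of $(W^\top W,\theta)$.*

The proof is in Appendix C.

### 5.2 Implications of the solution

**Special case: a fixed kernel.** If $\Gamma$ does not depend on $\theta$, the chain adds its top eigenvectors in order. Equation (4) gives $t_j\sim\Lambda/(4\lambda_j(\Gamma))$, the times found by Simon et al. (2023).

**What replaces kernel PCA.** With feature learning, Barlow Twins extracts one principal component, lets all layers adapt, and extracts the next component from the new kernel. Under (a) and (b), the limiting backbone, the embedding kernel and the rescaled step times are deterministic. They do not depend on $\tilde W$, the batch size or the sampled batches.

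**Steps in hidden representations.** Equation (3) concerns all parameters. Every hidden layer is therefore constant on the plateaus and can move only when the embedding gains a dimension. Simon et al. observed this synchrony and left its explanation open.

**An unconditional example.** Let $h_\theta=h^0+g_\theta$, where the fixed features $h^0$ are spanning and have positive definite $\Gamma$. Let $g_\theta$ be any smooth network with outputs bounded by a small enough constant, independent of $\alpha$. The spanning condition and a uniform bound $\Gamma\succeq\nu I$ then hold for all $\theta$, so (a) applies.

## 6 Counterexamples

Both results below are proved in Appendix D. The first shows that ties do occur without noise.

**Proposition 5 (Noise is needed).** *There are a network, a pair distribution and an initialization with $d=3$ that satisfy all hypotheses of Theorem 4, including those of (a) and (b), with the following behavior. SGD learns its dimensions at times asymptotic to $\Lambda/16$, $5\Lambda/48$ and $5\Lambda/32$. Gradient flow learns both the second and the third dimension at time $(1+o(1))\Lambda/8$.*

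Next consider the Barlow Twins loss with off-diagonal weight $\lambda$,
$$L_\lambda=\sum_i(1-C_{ii})^2+\lambda\sum_{i\ne l}C_{il}^2 .$$
It is not rotation-invariant when $\lambda\ne1$. We train it by (1) with the correspondingly weighted inner product.

**Proposition 6 (Invariance is needed).** *Let $d\ge2$, $\lambda\ne1$ and $\eta\Lambda\to0$. Suppose the top eigenvalue of $\Gamma(\theta_0)$ is simple, with unit eigenvector $v$. Let $g=\nabla_\theta(v^\top\Gamma v)$ at $\theta_0$, and suppose that*
$$(I-vv^\top)\,\partial_g\Gamma(\theta_0)\,v\ne0. \tag{5}$$
*Then for almost every $\tilde W$ and all small fixed $\rho$, with high probability $\tau_2-\tau_1$ is bounded independently of $\alpha$.*

Condition (5) says that the first movement of the backbone rotates the top eigenvector. This failure is thus caused by feature learning and does not show up in a fixed-kernel analysis.

## 7 Conclusions

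Stepwise learning does not depend on a fixed kernel. For the losses treated here, it follows from a linear readout, rotation invariance and resampled augmentations. Together these keep the unlearned directions sorted, so the gaps opened on the first plateau do not close before the corresponding directions appear.

The results have limitations. They are asymptotic at fixed width and give no rates. They concern plain SGD with only the readout initialized small, and they exclude ReLU and batch normalization. Except in the setting of Theorem 4(a), they hold up to exit from a compact set on which the kernel has full rank. For general losses we do not claim that every dimension is learned or remains learned, since growth rates can be negative.

## Appendix A Proof of Proposition 1

Let $\kappa$ be invisible.

**Proof of clause (a).** For pairs $\pi=(x,y)$ and $\tilde\pi=(\tilde x,\tilde y)$,
$$\langle C_\pi-I,C_{\tilde\pi}-I\rangle=\tfrac12\big[k(x,\tilde x)k(y,\tilde y)+k(x,\tilde y)k(y,\tilde x)\big]-k(x,y)-k(\tilde x,\tilde y)+d .$$
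Let $q(\pi,\tilde\pi)$ be the derivative of the right side along $\kappa$. For either form of the loss, a batch of identical pairs gives $q(\pi,\pi)=0$. A batch with one $\pi$ and $B-1$ copies of $\tilde\pi$ then gives $q(\pi,\tilde\pi)=0$. Multiply by $a_xa'_y$, with $a,a'\in\mathcal N_f$, and sum over $x,y$. Every term vanishes except $-\kappa(a,a')$. So $\kappa=0$ on $\mathcal N_f$.

**Proof of clause (b).** Subtract the derivatives for two batches related by the exchange. This gives
$$\kappa(x,y)+\kappa(\tilde x,\tilde y)=\kappa(x,\tilde y)+\kappa(\tilde x,y).$$
Hence $\kappa(x,y)=w(x)+w(y)$ for some function $w$, and $\kappa=0$ on $\mathcal N_f$.

**Proof of clause (c).** Let $n(x)=\sqrt{k(x,x)+\epsilon_0}$ and $s(x,y)=\beta k(x,y)/(n(x)n(y))$, where $\beta$ is the inverse temperature. Index the $N=2B$ views by $i$, with partner $i^+$. The loss is proportional to
$$\sum_i\Big[-s_{ii^+}+\log\sum_{l\ne i}e^{s_{il}}\Big].$$
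Let $\dot s$ be the derivative of $s$ along $\kappa$. As in (b), $\dot s(x,y)=w(x)+w(y)$. The terms of $n(x)n(y)\dot s(x,y)$ that come from differentiating $n$ are $k(x,y)$ times a function of one variable, and they vanish on $\mathcal N_f$. So on $\mathcal N_f$,
$$\beta\kappa(x,y)=n(x)n(y)\big(w(x)+w(y)\big). \tag{6}$$
If $w$ is constant, this has rank at most one.

Otherwise, take $x,y$ with $w(x)\ne w(y)$, and a batch with one view $x$ and $N-1$ views $y$. Its derivative is
$$\big(w(x)-w(y)\big)\Big[\frac{(N-1)e^{s(x,y)}}{e^{s(x,y)}+(N-2)e^{s(y,y)}}-1\Big].$$
Hence $s(x,y)=s(y,y)$, and by symmetry $s(x,y)=s(x,x)$. The normalized embeddings of $x$ and $y$ therefore agree, so $f(x)=f(y)$. This holds whenever $w(x)\ne w(y)$, and $w$ is not constant, so $f$ is constant on $S$. Then $n$ is constant and (6) vanishes on $\mathcal N_f$. ∎

## Appendix B Proof of Theorem 2

We follow the volume of a random $j$-dimensional part of the readout. Its growth rate depends on a subspace $P$. We show that $P$ spends almost all its time where this rate is largest.

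Subspaces are identified with their orthogonal projectors. Two subspaces are *nested* if one contains the other. Processes are frozen at $\zeta$, and their drifts set to zero afterwards, unless stated otherwise.

### B.1 An auxiliary subspace

Fix $j\le d$. Let $Q\in\mathbb R^{d\times j}$ be a uniformly random orthonormal frame, independent of the run. Let $P_n$ be the column space of $W_n^\top Q$, and let
$$\omega_n=\det(Q^\top W_nW_n^\top Q)^{1/2}.$$
For small $\eta$, the matrix $I+\eta A(z_n,\xi_n)$ is invertible and maps $P_n$ onto $P_{n+1}$. So $y_n=(z_n,P_n)$ is a Markov chain and $\dim P_n=j$.

We say that a process has *drift* $g$ if its increments are $\eta g$, plus a martingale difference of size $O(\eta)$, plus $O(\eta^2)$. By Doob's inequality, over a time interval of length $t\ge1$ its largest deviation from the integral of its drift has $L^2$ norm
$$O(\sqrt{\eta t}+\eta t). \tag{7}$$
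Taylor expansion shows that $y_n$ and $\log\omega_n$ have drifts
$$b(y)=\big(-\nabla L,\ P^\perp\bar AP+P\bar AP^\perp\big),\qquad \phi(y)=\operatorname{tr}(P\bar A).$$

Let $U$ hold the top $j$ left singular vectors of $W$, and put $\chi=|\det(U^\top Q)|$. Given the run, $\chi$ has the same law at every time. Also $\mathbb E|\log\chi|<\infty$, as one sees by writing $Q=G(G^\top G)^{-1/2}$ with $G$ Gaussian. Since $WW^\top\succeq U\operatorname{diag}(\sigma_1^2,\dots,\sigma_j^2)U^\top$,
$$\chi\,\sigma_1\cdots\sigma_j\le\omega\le\sigma_1\cdots\sigma_j. \tag{8}$$
We also have
$$\|WP^\perp\|\le2\sigma_{j+1}/\chi,\qquad W^\top W\succeq\chi^2\sigma_j^2P. \tag{9}$$
Indeed, the least singular value of $U^\top Q$ is at least $\chi$. For a unit $e\in\mathbb R^d$ we can therefore choose $e'$ in the range of $Q$ with $U^\top e'=U^\top e$ and $|e'|\le1/\chi$. Then $W^\top e'\in P$ and $|W^\top(e-e')|\le2\sigma_{j+1}/\chi$, which gives the first bound. The second holds because $W^\top W\succeq W^\top QQ^\top W$ and the least singular value of $W^\top Q$ is at least $\chi\sigma_j$.

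**Lemma 7.** $\ \mathbb E\int_0^{2T\wedge\zeta}|b|^2\,dt=O\big(T^{1/2}+\eta^{1/2}T\big)$.

*Proof.* $L$ is bounded and has drift $-|\nabla L|^2$. Hence $\mathbb E\int|\nabla L|^2=O(1+\eta T)$. The bounded function $\phi$ has drift $2\|P^\perp\bar AP\|_F^2+O(|\nabla L|)$, whose first term is the squared norm of the second component of $b$. Integrate, and bound $\mathbb E\int|\nabla L|$ by Cauchy–Schwarz. ∎

### B.2 Misaligned equilibria repel

For a subspace $R$, let $G(\bar A,R)$ be the sum of the top $(j-\dim R)_+$ eigenvalues of the compression of $\bar A$ to $R^\perp$. It is continuous for fixed $\dim R$.

If $\bar AR=0$, Ky Fan's principle says that $G(\bar A,R)$ is the maximum of $\operatorname{tr}(P\bar A)$ over $j$-dimensional $P$ nested with $R$. If $R\subseteq R'\subseteq\ker\bar A$, a maximizer for $R'$ can be chosen nested with $R$. Hence
$$G(\bar A,R')\le G(\bar A,R). \tag{10}$$

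An *equilibrium* is a point $y^*=(z,P)$ with $z\in\mathcal K$ and $b(y^*)=0$. There $\bar AW^\top=0$ and $P$ is invariant under $\bar A$. Call it *misaligned* if $P$ is nested with $\operatorname{row}W$ and $\phi(y^*)<G(\bar A,\operatorname{row}W)$.

At a misaligned equilibrium $P$ strictly contains $\operatorname{row}W$, so $\ker W=(P\cap\ker W)\oplus P^\perp$. The strict inequality gives unit eigenvectors $u\in P\cap\ker W$ and $v\in P^\perp$ of $\bar A$ with eigenvalues $\lambda_u<\lambda_v$.

Write subspaces near $P$ as graphs of matrices $Y=P^\perp YP$. In blocks adapted to $P\oplus P^\perp$, the update is
$$Y\mapsto Y+\eta\,(A_{21}+A_{22}Y-YA_{11}-YA_{12}Y)\,(I+\eta A_{11}+\eta A_{12}Y)^{-1}.$$
In this chart $y_{n+1}=y_n+\eta X_\eta(y_n,\xi_n)$, where $X_\eta$ and $\partial_yX_\eta$ are continuous in $(\eta,y,\xi)$. Put
$$X(\xi)=X_0(y^*,\xi)=(-\nabla\ell,\,A_{21}),\qquad D(\xi)=\partial_yX_0(y^*,\xi),\qquad D=\mathbb ED(\xi).$$
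Let $\pi_+$ be the spectral projector of $D$ for the eigenvalues with positive real part.

**Lemma 8 (Excitation).** *At a misaligned equilibrium, $\pi_+X(\xi)$ is not almost surely constant.*

*Proof.* We have $D(0,Y)=(0,\bar A_{22}Y-Y\bar A_{11})$. So $(0,vu^\top)$ is an eigenvector of $D$ with eigenvalue $\lambda_v-\lambda_u>0$. We show that it lies in the span of the vectors $X(\xi)$, as $\xi$ ranges over batches from the set $S\times S$ of the spanning condition.

Let $(\dot z,Y)$ be orthogonal to all these vectors, and let $\dot f$ be the derivative of $f$ along $\dot z$. By the chain rule and the formula for $A$, orthogonality says exactly that the kernel
$$\kappa(x,x')=\dot f(x)^\top f(x')+f(x)^\top\dot f(x')+h(x)^\top(Y+Y^\top)h(x')$$
is invisible.

By the spanning condition there are $a,a'\in\mathbb R^S$, each summing to zero, with $\sum a_xh(x)=u$ and $\sum a'_xh(x)=v$. Since $Wu=Wv=0$, both lie in $\mathcal N_f$. The terms containing $\dot f$ drop out, leaving
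$$\kappa(a,a)=2u^\top Yu=0,\qquad\kappa(a',a')=2v^\top Yv=0,\qquad\kappa(a,a')=v^\top Yu .$$
Pair sensitivity forces $v^\top Yu=0$. Thus $(\dot z,Y)$ is orthogonal to $(0,vu^\top)$, which proves the claim about the span.

It follows that $\pi_+X(\xi)\ne0$ at some point of the support, and by continuity with positive probability. Since $\mathbb EX=0$, it is not constant. ∎

**Lemma 9 (Escape).** *For each misaligned equilibrium there are an open ball $\mathcal U$ about it in the chart and constants $q,K>0$ with the following property. For small $\eta$, the unfrozen chain started anywhere in $\mathcal U$ leaves $\mathcal U$ within time $K\log(1/\eta)$ with probability at least $q$.*

*Proof.* Write $e_+=\pi_+e$ and $e_-=e-e_+$. Choose $\beta>0$ such that all positive real parts of eigenvalues of $D$ exceed $3\beta$. Choose an inner product in which the two parts are orthogonal and
$$\langle e_+,De_+\rangle\ge3\beta|e_+|^2,\qquad\langle e_-,De_-\rangle\le\beta|e_-|^2 .$$
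The quadratic form $V(e)=|e_+|^2-|e_-|^2$ and its associated bilinear form then satisfy
$$2V(e,De)\ge4\beta V(e)+2\beta|e|^2. \tag{11}$$
We are free to scale down the inner product on the second part. By Lemma 8, we can thus find $c,q>0$ such that $V(X(\xi)-X(\xi'))\ge2c$ with probability at least $4q$, for independent $\xi,\xi'$.

Run two copies of the chain from the same point. Give them independent first batches and identical batches afterwards, and let $e_n$ be their difference. If $\mathcal U$ and $\eta$ are small, then $V(e_1)\ge c\eta^2$ with probability at least $4q$.

Fix a small $\delta>0$. After shrinking $\mathcal U$, and while both copies stay in it, the mean value theorem gives
$$e_{n+1}=(I+\eta D(\xi_n)+\eta E_n)e_n,\qquad\|E_n\|\le\delta .$$
Divide time into blocks of $\lceil\delta/\eta\rceil$ steps, each of duration $s\in[\delta,2\delta]$. By Hoeffding's inequality, with probability $1-o(1)$ the average of $D(\xi_n)$ is within $\delta$ of $D$ on each of the first $O(\log(1/\eta))$ blocks.

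Such a block multiplies $e$ by $I+sD+O(\delta^2)$. For small $\delta$, the last term of (11) absorbs the error, so the block multiplies a positive value of $V$ by at least $1+4\beta s$. For large $K$, this would make $V$ exceed $c/\eta$ by time $K\log(1/\eta)$. That is impossible with both copies in $\mathcal U$. Hence some copy leaves with probability at least $2q$, and the two copies have the same law. ∎

For each misaligned equilibrium, let $\mathcal U'$ be the concentric open ball of half the radius. Let $\mathcal F$ be the set of equilibria lying in no $\mathcal U'$. It is compact and contains no misaligned point.

**Lemma 10.** *For every $\delta>0$, the expected time before $T\wedge\zeta$ during which $\operatorname{dist}(y,\mathcal F)\ge\delta$ is $o(T)$.*

*Proof.* The states in question form a compact set. It is covered by finitely many balls $\mathcal U'$ and one set $\{|b|>c\}$. Lemma 7 handles the latter.

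For a ball $\mathcal U'$, put $J=K\log(1/\eta)$. Leaving $\mathcal U$ from $\mathcal U'$ requires moving a fixed distance. So Lemma 9, the Markov property and Chebyshev's inequality give
$$q\Pr\big(t<\zeta,\ y(t)\in\mathcal U'\big)\le\Pr(t<\zeta\le t+J)+O\Big(\mathbb E\sup_{s\le J}|y(t+s)-y(t)|^2\Big).$$
By (7) and Cauchy–Schwarz, the last expectation is $O(J\,\mathbb E\int_t^{t+J}|b|^2+\eta J)$. Integrate over $t\le T$ and apply Lemma 7. The expected time in $\mathcal U'$ is
$$O\big(J+J^2T^{1/2}+J^2\eta^{1/2}T+\eta JT\big),$$
which is $o(T)$ by (2). ∎

### B.3 Identifying the rate

**Lemma 11.** *Given $c,\epsilon>0$, the following holds for all small $\rho$. If $y$ satisfies (9) with some $\chi\ge c$, and $\operatorname{dist}(y,\mathcal F)\le\rho^{d+1}$, then $|\phi(y)-\sum_{i\le j}\gamma_i(z)|\le\epsilon$.*

*Proof.* Otherwise take counterexamples with $\rho\to0$. Let $R_i$ be the span of the top $i$ right singular vectors. Pass to a subsequence along which $y\to y^*\in\mathcal F$, each $R_i\to R_i^*$, and the indices below are constant. Stars denote limits.

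We first show that if $\sigma_{i+1}/\sigma_i\to0$, then $R_i^*$ is nested with $P^*$. For $i\le j$, (9) gives $\sigma_i\|R_iP^\perp\|\le2\sigma_{i+1}/c$. For $i>j$, it gives $c\,\sigma_i\|PR_i^\perp\|\le\|WR_i^\perp\|=\sigma_{i+1}$. In both cases the claim follows.

Let $r_0=\operatorname{rank}W^*$, and let $r_1\ge r_0$ count the singular values above $\rho$. If $r_1=0$, put $r_2=0$. Otherwise let $r_2$ be the least $i\ge r_1$ with $\sigma_{i+1}\le\rho\sigma_i$, so that $\sigma_{r_2}\ge\rho^d$.

The function $W\bar A$ vanishes on $\mathcal F$, so $\|W\bar A\|=O(\rho^{d+1})$. Hence $\|R_{r_2}\bar A\|=O(\rho)$, and
$$\operatorname{row}W^*=R^*_{r_0}\subseteq R^*_{r_1}\subseteq R^*_{r_2}\subseteq\ker\bar A^* .$$
Both $R_{r_0}^*$ and $R_{r_2}^*$ are nested with $P^*$. By (10),
$$\phi(y^*)\le G(\bar A^*,R^*_{r_2})\le G(\bar A^*,R^*_{r_1})\le G(\bar A^*,R^*_{r_0}).$$
Since $y^*$ is not misaligned, these are all equalities. But $\sum_{i\le j}\gamma_i(z)=G(\bar A,R_{r_1})$ converges to $G(\bar A^*,R^*_{r_1})$, a contradiction. ∎

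*Proof of Theorem 2.* Given $\epsilon'>0$, choose $c$ with $\Pr(\chi<c)\le\epsilon'$. Then take $\rho$ small enough for Lemma 11 with error $\epsilon'$. At all times before $\zeta$,
$$\Big|\phi-\sum_{i\le j}\gamma_i\Big|\le\epsilon'+O(1)\,\mathbf 1[\chi<c]+O(1)\,\mathbf 1[\operatorname{dist}(y,\mathcal F)>\rho^{d+1}].$$
Let $\mathbb E_Q$ denote the average over $Q$ with the run fixed. By (7) and (8), with high probability and uniformly in $t\le T\wedge\zeta$,
$$\sum_{i\le j}\log\sigma_i(t)-j\log\alpha=\mathbb E_Q\int_0^t\phi\,ds+o(\Lambda).$$
Replacing $\phi$ by $\sum_{i\le j}\gamma_i$ costs $O(\epsilon'T)$ for the first two error terms. By Lemma 10 and Markov's inequality, the third costs $o(T)$ with high probability. Subtract the statements for $j$ and $j-1$, and take $\epsilon'$ small. ∎

## Appendix C Proof of Theorem 4

Estimates below hold on events of high probability, with deterministic $o(\cdot)$ bounds.

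**Step 1: Movement costs loss.** We use the classical length argument of Łojasiewicz. For $x\ge0$ we have $\operatorname{dist}((1-x)^2,\mathbb Z)\le8x(1-x)^2$, as is checked separately for $x\le1/2$ and $x\ge1/2$. Since $\Gamma^2\succeq\nu\Gamma$,
$$|\nabla L|^2\ge16\|(I-C)W\Gamma\|_F^2\ge16\nu\sum_i\lambda_i(C)(1-\lambda_i(C))^2\ge2\nu\operatorname{dist}(L,\mathbb Z). \tag{12}$$
Define
$$\psi_\beta(x)=\int_0^x\big(2\nu\operatorname{dist}(s,\mathbb Z)+\beta^2\big)^{-1/2}ds,\qquad\psi=\psi_0 .$$
By (12), $\psi_\beta'(L)|\nabla L|^2\ge|\nabla L|-\beta$. The gradient of $\psi_\beta\circ L$ is $O(1/\beta)$ and has Lipschitz constant $O(\beta^{-3})$. Sum the increments of this function and use Doob's inequality. Uniformly over $t\le t'\le T\wedge\zeta$, this bounds $\int_t^{t'}|\nabla L|$ by $\psi_\beta(L(t))-\psi_\beta(L(t'))$ plus an error with $L^2$ norm
$$O\big(\beta T+\sqrt{\eta T}/\beta+\eta T/\beta^3\big).$$
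For $\beta=\eta^{1/4}$ this tends to zero, and $\psi_\beta\to\psi$ locally uniformly. With (7), we obtain
$$|z(t')-z(t)|\le\psi(L(t))-\psi(L(t'))+o(1). \tag{13}$$
Since $L(0)\to d$ and $\psi(d)=2d/\sqrt\nu$, this proves (a). From now on suppose $\zeta>T$.

**Step 2: Plateaus and step times.** By Lemma 7 and compactness, $z(t)$ is within $o(1)$ of a critical point in $\mathcal K$, except for times of total length $o(\Lambda)$. Call the other times *good*. We may take $t=0$ to be good. The *rank* of a good time is the rank $r$ of the nearby critical point, so that $L=d-r+o(1)$.

By (13), rank does not decrease along good times, and $z$ moves by $o(1)$ between good times of equal rank. Let $t_j$ be the first good time of rank at least $j$, or $T$ if there is none. Then (3) holds with $z(t_r)$ in place of $z^{(r)}$.

Nonzero singular values at critical points are at least $\|\Gamma\|^{-1/2}$. So for any small fixed $\rho$, at good times in $[t_r,t_{r+1})$ we have $\gamma_j=0$ for $j\le r$, and
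$$\gamma_j=4\lambda_{j-r}\big(\Gamma^\perp(z(t_r))\big)+o(1)\ge4\nu-o(1)\qquad\text{for }j>r.$$
These values do not depend on $\rho$. Letting $\epsilon\to0$ slowly, Theorem 2 therefore holds for them with error $o(\Lambda)$.

As $\sigma_j$ is bounded, $4\nu t_j\le(1+o(1))\Lambda$. Hence $t_j\le T/2$ for $j\le d$. Then $\sigma_j(t_j)$ is bounded below, which gives (4) with $z(t_r)$ in place of $z^{(r)}$. In particular $t_1\sim\Lambda/\gamma_1^0$.

Subtract (4) for $j$ from (4) for $j+1$. The earlier plateaus all contribute differences of one sign, and the first contributes $(\Delta_j+o(1))\Lambda$. Thus
$$\gamma_{\max}(t_{j+1}-t_j)\ge(\Delta_j-o(1))\Lambda .$$

**Step 3: Connecting orbits.** Take any sequence of runs that obey our estimates and for which each $z(t_r)$ converges, say to $z^{(r)}$. By compactness, it suffices to show that these limits form a greedy chain.

Fix $r<d$, and let $t^*$ be the first time at which $L\le d-r-\frac12$. Then $t^*=t_{r+1}-o(\Lambda)$. By (7) and Arzelà–Ascoli, a subsequence of the paths $z(t^*+s)$ converges locally uniformly to a gradient flow orbit $Z(s)$, $s\in\mathbb R$. Apply (13) between $t^*+s$ and good times on the two adjacent plateaus:
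$$|Z(s)-z^{(r)}|\le\psi(d-r)-\psi(L(Z(s))),\qquad|Z(s)-z^{(r+1)}|\le\psi(L(Z(s)))-\psi(d-r-1). \tag{14}$$
So $L(Z(s))$ stays in $[d-r-1,d-r]$, and by (12) it tends to the two endpoints. Thus $Z$ joins $z^{(r)}$ to $z^{(r+1)}$.

If $r+2\le d$, the growth law between $t^*$ and $t_{r+2}$ gives $\sigma_{r+2}(t^*)\to0$. The loss at $Z(0)$ is below $d-r$, so its readout has rank exactly $r+1$. The flow $\dot W=W\bar A$ preserves the column space, so this rank is constant along $Z$.

**Step 4: The orbit leaves at the fastest rate.** Let $\gamma=4\lambda_1(\Gamma^\perp(z^{(r)}))$, and use Appendix B.1 with $j=r+1$. Since $\eta T\to0$, with high probability the deviations in (7) for $P$ and $\log\omega$ have $\mathbb E_Q$-average $o(1)$. We include this among our estimates. For each run we can then fix $Q$ such that these deviations are $o(1)$ and $\chi(t^*)\ge c_0$, where $c_0$ is the median of $\chi$. We may assume that $Q$ converges.

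By (8) and the growth law,
$$\int_{t_r}^{t^*}\phi\,dt\ge\gamma(t^*-t_r)-o(\Lambda).$$
Hence $\phi\ge\gamma-o(1)$ at some time $t^\circ\in[t_r,t^*-\sqrt\Lambda]$. We show that $\phi$ remains large until the plateau ends.

Fix $a<\gamma$. Let $\bar A^*=\bar A(z^{(r)})$ and $\phi^*(P)=\operatorname{tr}(P\bar A^*)$. This function takes finitely many values on subspaces invariant under $\bar A^*$. Choose $a<a_1<a_2<\gamma$ such that $[a_1,a_2]$ contains none of them.

The drift of $\phi^*$ is $2\langle P^\perp\bar AP,P^\perp\bar A^*P\rangle$. It is positive when $\phi^*\in[a_1,a_2]$ and $z$ is in a small neighborhood of $z^{(r)}$. Shrink this neighborhood so that $|\phi-\phi^*|<\frac12\min(a_1-a,\gamma-a_2)$ on it. By (13), there is $s_0$ such that the runs eventually stay in it throughout $[t_r,t^*+s_0]$.

At time $t^\circ$ we have $\phi^*>a_2$. As $\phi^*$ is linear in $P$, it follows its drift up to $o(1)$, and so it cannot descend through $[a_1,a_2]$. Thus $\phi\ge a$ on $[t^\circ,t^*+s_0]$. Since $\omega$ is bounded above, passing to the limit gives $\omega(Z(s))=O(e^{as})$ as $s\to-\infty$.

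Along $Z$ the column space is fixed and has dimension $r+1$. So $\omega=\chi\,\sigma_1\cdots\sigma_{r+1}$ with a constant $\chi\ge c_0$. The first $r$ singular values have positive limits, and hence $\sigma_{r+1}(Z(s))=O(e^{as})$. Finally,
$$d-r-L\le2\lambda_{r+1}(C)=O(\sigma_{r+1}^2),\qquad\psi(d-r)-\psi(d-r-x)=\sqrt{2x/\nu}\quad(0\le x\le\tfrac12).$$
Now (14) gives $|Z(s)-z^{(r)}|=O(e^{as})$, as required.

**Step 5: Uniqueness.** We use the following case of the strong unstable manifold theorem (Hirsch et al., 1977). Suppose a $C^1$ vector field has an equilibrium with a simple eigenvalue $\gamma>0$, and all other eigenvalues have real part below some $a\in(0,\gamma)$. Then, up to time shift, exactly two nonconstant orbits approach it at rate $O(e^{as})$ as $s\to-\infty$. They are tangent to opposite directions of the eigenvector.

The orbit from $z^{(r)}$ has a fixed column space. Write its readout as $W_\parallel+ew^\top$, where the columns of $W_\parallel$ lie in the column space at $z^{(r)}$ and $e$ is a fixed unit vector orthogonal to that space. These parameters, together with $\theta$, form an invariant subspace.

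The loss is even in $w$, so the linearized flow at $z^{(r)}$ is block diagonal. The $(W_\parallel,\theta)$ block is negative semidefinite, because $L\ge d-r$ at rank at most $r$. The $w$ block is $4\Gamma^\perp$. If its top eigenvalue is simple, there are exactly two fastest orbits, exchanged by $w\mapsto-w$. Other choices of $e$ differ by an orthogonal transformation of the embedding. So $(W^\top W,\theta)$ at $z^{(r)}$ determines its value at $z^{(r+1)}$, and (b) follows by induction. ∎

## Appendix D Proofs of the counterexamples

### D.1 Proof of Proposition 5

Let $x=\bar x+e$ and $x'=\bar x+e'$, with $\bar x,e,e'$ independent and uniform on $\{\pm1\}^3$. Take $\theta\in\mathbb R$, $\theta_0=0$, $\tilde W=I$ and $h_\theta(x)=\Gamma(\theta)^{1/2}x$, where
$$\Gamma(\theta)=\operatorname{diag}\big(4+\tanh\theta,\ 2,\ g(\theta)\big),\qquad1\le g\le3 .$$
Every $\theta$ is spanning and $\Gamma\succeq I$. The first greedy orbit involves only the first feature. It increases $\theta$ to a value $\theta_1>0$ that does not depend on $g$. Choose a smooth $g$ equal to $1$ near $0$ and to $3$ near $\theta_1$.

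The three matrices $\Gamma^\perp$ along the greedy chain are then
$$\operatorname{diag}(4,2,1),\qquad\operatorname{diag}(0,2,3),\qquad\operatorname{diag}(0,2,0).$$
Equation (4) gives the stated times for SGD.

Under gradient flow, $W=\operatorname{diag}(w_1,w_2,w_3)$ stays diagonal, with
$$\tfrac d{dt}\log w_i=4\Gamma_{ii}(1-\Gamma_{ii}w_i^2).$$
The pair $(w_1,\theta)$ feels the other coordinates only through a term of order $g'(\theta)w_3^2$. This term is zero near $\theta=0$ and near $\theta_1$. It is $o(1)$ during the passage between them, which takes bounded time.

So the first step follows the first greedy orbit at time $(1+o(1))\Lambda/16$. At that point $w_2=\alpha^{1/2+o(1)}$ and $w_3=\alpha^{3/4+o(1)}$. They now grow at rates $8$ and $12$. Both saturate after a further time $(1+o(1))\Lambda/16$. ∎

### D.2 Proof of Proposition 6

Let $\gamma=\lambda_1(\Gamma(\theta_0))$, which is positive since $\Gamma\succeq0$ and this eigenvalue is simple. Let $p_0=\tilde Wv/|\tilde Wv|$. For almost every $\tilde W$, the entrywise cube $p_0^{\circ3}$ is not parallel to $p_0$.

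**The initial plateau.** Near $W=0$, the drift of $W$ is $4W\Gamma+O(|W|^3)$. Also $\nabla_W\ell=O(|W|)$ and $\nabla_\theta\ell=O(|W|^2)$. Put
$$a=Wv,\qquad N=W(I-vv^\top)/|a|,\qquad e=|W|^2+|\theta-\theta_0| .$$
Fix a small $\delta$. Let $t^*$ be the first time at which $|a|\ge\delta$, or $|N|\ge|N(0)|+1$, or $|\theta-\theta_0|\ge\delta$, or $t\ge\Lambda/\gamma$.

Before $t^*$, the processes $\log|a|$, $a/|a|$ and $|N|^2$ have drifts $4\gamma+O(e)$, $O(e)$ and at most $O(e)$, respectively. By (7), with high probability they and $z$ follow their drifts up to $o(1)$. The first drift gives
$$|a(t)|\le2|a(t')|e^{-2\gamma(t'-t)}\qquad(t\le t'\le t^*). \tag{15}$$
Hence $|\theta(t)-\theta_0|$ and $\int_0^te\,ds$ are both $O(|a(t)|^2)$. For small $\delta$, the stop is therefore caused by $|a|\ge\delta$. Moreover $a/|a|=p_0+O(|a|^2)+o(1)$ up to $t^*$.

We claim there is $\rho_0>0$ such that, for small $\alpha$, all these runs have $\sigma_2>\rho_0$ at some time up to $t^*$. This suffices. For $\rho\le\rho_0$ it gives $\tau_2\le t^*$, and (15) bounds $t^*-\tau_1$ independently of $\alpha$.

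**The readout cannot stay at rank one.** Suppose the claim fails. Shift a sequence of offending runs by $t^*$ and pass to a limit. We obtain a gradient flow orbit on $(-\infty,0]$ that comes from $(0,\theta_0)$ and has a readout of rank one. Write $W=\sigma pw^\top$ with unit vectors $p,w$ and $w^\top v>0$. Then $p\to p_0$ backward in time, and $w^\top v$ is bounded below because $N$ is bounded. In particular $w^\top\Gamma w>0$ at early times.

The flow is $\dot W=4MW\Gamma$, where $M=I-\lambda C-(1-\lambda)\operatorname{diag}C$. A curve of rank-one matrices satisfies $(I-pp^\top)\dot W(I-ww^\top)=0$. But at early times
$$(I-pp^\top)Mp=-(1-\lambda)\,\sigma^2(w^\top\Gamma w)\,(I-pp^\top)p^{\circ3}\ne0 .$$
So $w$ is an eigenvector of $\Gamma(\theta)$ at all early times. Then $\dot W(I-ww^\top)=0$, which makes $w$ constant. It is thus an eigenvector of $\Gamma(\theta_0)$ not orthogonal to $v$, so $w=v$.

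Differentiating $(I-vv^\top)\Gamma(\theta)v=0$ along the orbit gives $(I-vv^\top)(\partial_{\dot\theta}\Gamma)v=0$. Backward in time, $\dot\theta/\sigma^2\to2g$. This contradicts (5). ∎
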